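\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\pdc}{\textsc{PD-Committee}}
\newcommand{\updc}{\textsc{Unit-PD-Committee}}
\newcommand{\ppdc}{\textsc{Perfect-PD-Committee}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Lower Bounds for Proportionality Degree\\ in Elections with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Janeczko and Faliszewski showed that deciding if there is a
  committee with a given proportionality degree is fixed-parameter
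  tractable in the number $n$ of voters. We ask how far their doubly
  exponential running time can be reduced. For committees of size at
  most $n$, the dependence $n^{O(n)}$ suffices. We prove that
  $n^{o(n)}$, even for the unit or the perfect degree, would yield a
  subexponential algorithm for satisfiability of polynomial-size CNF
  formulas of any width, and would refute the Strongish Planted Clique
  Hypothesis. Without any assumptions, we show that linear programs
  describing such committees may need $n^{\Omega(n)}$ inequalities. For
  committees of arbitrary size, we give an algorithm with dependence
  $2^{O(n^2)}$.
\end{abstract}

\section{Introduction}

Suppose that a panel of thirty people is to pick six proposals out of
several thousand, and that each panelist marks the acceptable ones. If
the goal is that everyone gets something, then we can go through the
proposals and remember only who has been served so far. This is one
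bit per panelist. If the goal is that each large, like-minded group is
served well \emph{on average}, then one person's surplus can make up
for another one's shortage, and it seems that we need a whole counter
per panelist. In this paper we ask if these counters can be avoided.

The second goal is captured by the \emph{proportionality degree} (PD)
of \citet{aehlss}. In an approval election with $n$ voters, $m$
candidates, and $k$ seats, a group is $\ell$-cohesive if it has at
least $\ell n/k$ members and they agree on $\ell$ candidates
\citep{abcefw}. A committee has PD $f$ if the members of each such
group approve, on average, at least $f(\ell)$ of the winners. The two
basic targets are the \emph{unit} PD, $f(\ell)=1$, and the
\emph{perfect} PD, $f(\ell)=\ell$. The latter is also known as average
justified representation.

Neither target can always be met. \citet{jf} introduced the problem
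\pdc{} of deciding if a given one can, and showed that it is NP-hard
in both cases. Recently, \citet{at} proved $\Sigma_2^p$-completeness
for the perfect PD. As a remedy, Janeczko and Faliszewski gave
algorithms for elections with few voters, and here their results are
uneven. Verifying a committee or counting the cohesive groups takes
$2^n$ steps, up to polynomial factors. Their algorithm for \pdc{}, on
the other hand, solves an integer linear program (ILP) with $2^n$
variables and its time bound is doubly exponential. To our knowledge,
no earlier result speaks against a $2^{O(n)}$ algorithm for this
problem too.

We show that a constant number of voters can simulate a variable with
$n^{\Omega(1)}$ values, however many constraints are imposed on such
variables. Our results are as follows:
\begin{enumerate}
\item Every constraint satisfaction problem with $t$ variables, whose
  domain size and arity are at most a small power of $t$, can be
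  expressed by an election with $O(t)$ voters. Its solutions
  correspond to the committees with unit PD, and these are also the
  committees with perfect PD (Theorem~\ref{thm:csp}). Thus an
  $n^{o(n)}m^{O(1)}$ algorithm for either target, even for $k\le n$,
  would decide satisfiability of polynomial-size CNF formulas with $N$
  variables in time $2^{o(N)}$, and would detect planted cliques in
  $Q$-vertex graphs in time $Q^{o(\log Q)}$
  (Corollary~\ref{cor:time}).

\item There are elections with $k\le n$ and $2^{o(n)}$ candidates where
  every linear program describing the convex hull of the committees
  with unit (or perfect) PD has $n^{\Omega(n)}$ inequalities, even if
  it uses auxiliary variables (Theorem~\ref{thm:lp}). This bound is
  unconditional.

\item For $k\le n^{O(1)}$, keeping the counters matches both bounds, up
  to the constant in the exponent. For the unit PD, the time bound is
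  matched for all $k$. For arbitrary $k$ and $f$, we reduce \pdc{} to
  $n^{O(n)}k$ ILPs with $2n+1$ equations each, and obtain running time
  $2^{O(n^2)}$ times a polynomial (Section~\ref{sec:upper}).
\end{enumerate}
Our main tool is a way of expressing inner products of sparse integer
vectors as sizes of set intersections, with only a constant number of
elements per coordinate.

\section{Preliminaries}

We let $[t]=\{1,\ldots,t\}$ and we take logarithms in base two. For a
vector $u$ and a set $S$ of coordinates, $u(S)$ means
$\sum_{i\in S}u_i$. In an election $E=(C,V)$, with $m=|C|$ candidates
and $n=|V|$ voters, $A(v)$ is the set of candidates approved by voter
$v$, and $A(c)$ is the set of supporters of candidate $c$. A committee
is a set of $k$ candidates.

\paragraph{Proportionality Degree.}
The \emph{satisfaction vector} $u$ of a committee $W$ has entries
$u_v=|A(v)\cap W|$. For $\ell\in[k]$, a group $S\subseteq V$ is
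\emph{$\ell$-cohesive} if $|S|\ge\ell n/k$ and
$|\bigcap_{v\in S}A(v)|\ge\ell$.

\begin{definition}
  A committee with satisfaction vector $u$ has PD
  $f\colon[k]\to\mathbb{Q}$ if $u(S)\ge f(\ell)|S|$ for all
  $\ell\in[k]$ and all $\ell$-cohesive groups $S$. The \pdc{} problem
  is to decide, given $E$, $k$, and $f$, if such a committee
  exists. Fixing $f(\ell)=1$ gives \updc{}, and fixing $f(\ell)=\ell$
  gives \ppdc.
\end{definition}

To treat both cases at once, we call $f$ \emph{admissible} if $f(1)=1$
and $f(\ell)\le\ell$ for all $\ell$.

\paragraph{Computational Complexity.}
Lower bounds such as ours are usually derived from the Exponential
Time Hypothesis (ETH), by which 3-SAT with $N$ variables requires time
$2^{\Omega(N)}$ \citep{ipz}. However, \citet{drw} report a recently
claimed refutation of ETH. We have not examined this claim or how far
it extends. We state our time bounds as implications, and we reduce
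from problems that, as far as we know, may be harder than 3-SAT. One
is CNF satisfiability with unbounded clause width. The other is
finding cliques of logarithmic size. The Strongish Planted Clique
Hypothesis of \citet{mrs} says that, for some $\delta\in(0,1/2)$, no
algorithm running in time $Q^{o(\log Q)}$ distinguishes the random
graph $G(Q,1/2)$ from one with a planted clique of size $Q^\delta$.

\paragraph{Linear Programs.}
The \emph{extension complexity} of a polytope is the least number of
inequalities in a linear program whose feasible region can be mapped
linearly onto it. Passing to a linear image cannot increase this
number. The correlation polytope $\mathrm{COR}(N)$ is the convex hull
of the matrices $\xi\xi^{\mathsf T}$ for $\xi\in\{0,1\}^N$.
\citet{fmptw} proved that its extension complexity is $2^{\Omega(N)}$,
and \citet{kw} gave the bound $1.5^N$.

\paragraph{Known Bounds for Few Voters and Few Constraints.}
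\citet{svx} showed that ETH excludes $2^{o(n)}m^{O(1)}$ algorithms for
nonconstant Thiele rules. The work closest to ours is that of
\citet{kpw}, who showed that ETH excludes time $2^{o(\rho\log\rho)}$ for
ILPs with $\rho$ equations and $0/1$ coefficients. They start from a
formula with linearly many clauses and compress the resulting
equations using detecting matrices \citep{lindstrom}. We take from
them the idea of storing logarithmically many bits in each row of a
$0/1$ matrix. What we need in addition is that the stored values can
be \emph{read} by sparse $0/1$ inequalities, since this is all that our
cohesive groups can do. In return, the number of voters does not
depend on the number of constraints.

As for upper bounds, \citet{dlrv} minimize a convex function of $Hx$
over binary vectors $x$, where $H$ is a $0/1$ matrix with $\rho$ rows,
in time $\rho^{O(\rho^2)}$ times a polynomial. This already gives
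dependence $n^{O(n^2)}$ for \pdc. ILPs with polyhedral constraints on
a low-dimensional image of the variables are also studied by
\citet{drw}.

\section{Encoding Numbers with Approval Sets}
\label{sec:sets}

A winner $c$ contributes $|A(c)\cap S|$ to the total satisfaction of a
group $S$. This is an inner product of two $0/1$ vectors, and we would
like to use vectors with larger entries on both sides. Spending even
one voter per bit of an entry would cancel the gain that we are
after. For sparse vectors we can do better. Let $\ball(h,s)$ be the set
of all $x\in\Z^h$ with $\|x\|_1\le s$.

\begin{proposition}\label{prop:sets}
  For all positive integers $s$ and $h\ge s^{18}$, there are an
  integer $r=\Theta(h)$ and maps $X,Y$ from $\ball(h,s)$ to subsets of
  $[r]$, computable in time polynomial in $h$, such that
  $Y(0)=\emptyset$ and, for all $x,y\in\ball(h,s)$,
  \[
    |X(x)\cap Y(y)|=\ip{x}{y}+\tfrac12|Y(y)|.
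  \]
\end{proposition}

The intuition is geometric. We view the coordinates as points. An
entry of value $a$ at some point is the sum of $a$ lines through this
point, minus the remaining points of these lines. The subtracted part
is a $0/1$ vector. Each line needs some coordinates of its own, but we
can afford them because we use far fewer lines than points. The next
lemma does this for one side of the inner product.

\begin{lemma}\label{lem:lines}
  For all positive integers $h$ and $s$, there are an integer $h'$
  with $h\le h'\le 2h+432s^6$ and maps
  $F,G\colon\ball(h,s)\to\ball(h',7s^3)$, computable in time polynomial
  in $h+s$, such that $F(0)=G(0)=0$ and, for all $x,y\in\ball(h,s)$,
  \[
    \ip{F(x)}{G(y)}=\ip{x}{y},\qquad
    \|F(x)\|_\infty\le 1,\qquad
    \|G(y)\|_\infty\le\|y\|_\infty.
  \]
\end{lemma}

\begin{proof}
  Take a prime $p$ with $3s^2\le p\le 6s^2$. After appending fewer than
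  $p^3$ zero coordinates, we identify the coordinates with the points
  of several disjoint copies of $\mathbb{F}_p^3$. Consider the $3s$
  directions $(1,\tau,\tau^2)$ for $\tau=0,\ldots,3s-1$. Any three of
  them are linearly independent. By a \emph{line} we mean an affine
  line, in one of the copies, that has one of these directions. Each
  point lies on $3s$ lines and each copy contains $3sp^2$ lines. We
  give every line $s$ new coordinates. As $3s^2p^2\le p^3$, the total
  number of coordinates is $h'\le 2(h+p^3)\le 2h+432s^6$.

  Let $x\in\ball(h,s)$. For each point $\pi$ in the support of $x$, we
  choose $|x_\pi|$ lines $L$ through $\pi$, so that all the sets
  $L\setminus\{\pi\}$, over all $\pi$, are pairwise disjoint and avoid
  the support of $x$. This can be done greedily. When we seek the next
  line through $\pi$, each other point of the support rules out at
  most one direction. A line chosen earlier for $\pi$ rules out its
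  own direction. A line chosen earlier for another point of the same
  copy does not contain $\pi$, so it spans a plane with $\pi$. Every
  line through $\pi$ that meets it lies in this plane, so at most two
  directions are ruled out. Altogether, we lose at most
  $(s-1)+2(s-1)<3s$ directions.

  Let $\varepsilon_L$ be the sign of $x_\pi$ if $L$ was chosen for
  $\pi$, and let it be $0$ if $L$ was not chosen. Let $\chi_L$ be the
  indicator vector of $L$. We define the maps as follows:
  \begin{enumerate}
  \item On the points, $F(x)$ equals $x-\sum_L\varepsilon_L\chi_L$. On
    all the $s$ coordinates of a line $L$, it equals $\varepsilon_L$.
  \item On the points, $G(y)$ equals $y$. On the first $|y(L)|\le s$
    coordinates of a line $L$ it equals the sign of $y(L)$, and on the
    other ones it is zero.
  \end{enumerate}
  By the choice of the lines, $F(x)$ vanishes on the support of $x$
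  and all its entries are in $\{-1,0,1\}$. The bound on
  $\|G(y)\|_\infty$ is immediate. Further,
  $\|F(x)\|_1\le s(p+s)\le 7s^3$ and $\|G(y)\|_1\le s+3s^2\le 7s^3$.
  Finally,
  \[
    \ip{F(x)}{G(y)}
    =\Bigl(\ip{x}{y}-\sum_L\varepsilon_L\,y(L)\Bigr)
     +\sum_L\varepsilon_L\,y(L)=\ip{x}{y}.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
  Lemma~\ref{lem:lines} gives maps $F_1,G_1$ for $(h,s)$, and then
  maps $F_2,G_2$ for $(h',7s^3)$. We use the second pair with the
  roles exchanged, letting $\hat x=G_2(F_1(x))$ and
  $\hat y=F_2(G_1(y))$. Both vectors have entries in $\{-1,0,1\}$, their
  dimension is at least $h$ and at most $4h+O(s^{18})=O(h)$, and
  $\ip{\hat x}{\hat y}=\ip{x}{y}$.

  We replace each coordinate $i$ with four elements,
  $i_1,\ldots,i_4$. Among them, $X(x)$ contains $\{i_1,i_2\}$,
  $\{i_3,i_4\}$, or $\{i_1,i_3\}$ if $\hat x_i$ is $1$, $-1$, or $0$,
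  respectively. Likewise, $Y(y)$ contains $\{i_1,i_2\}$,
  $\{i_3,i_4\}$, or nothing if $\hat y_i$ is $1$, $-1$, or $0$. So
  coordinate $i$ contributes $\hat x_i\hat y_i+|\hat y_i|$ to
  $|X(x)\cap Y(y)|$ and $2|\hat y_i|$ to $|Y(y)|$. Summing over $i$
  gives the claim.
\end{proof}

\section{Computing a Committee with Unit or Perfect PD}
\label{sec:lower}

A \emph{constraint satisfaction problem} (CSP) has $t$ variables with
values in $\{0,\ldots,Q-1\}$ and a list of nonempty \emph{forbidden}
partial assignments. A solution is an assignment to all the variables
that extends none of the forbidden ones. Our main reduction is as
follows (we did not try to optimize the constants).

\begin{theorem}\label{thm:csp}
  Let $2\le D\le Q$ and $t\ge D^{160}$. Given a CSP with $t$ variables,
  $Q$ values, and $M$ forbidden assignments, each involving at most
  $D$ variables, one can construct an election with
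  \[
    n=\Theta\Bigl(\frac{t\log Q}{\log D}\Bigr)\text{ voters}
    \qquad\text{and}\qquad
    m\le M+t\,Q^{D^{160}}\text{ candidates},
  \]
  and a committee size $k\le n$, such that for each admissible $f$ the
  committees with PD $f$ are in bijection with the solutions of the
  CSP. The construction takes time polynomial in $n+m$.
\end{theorem}

We prove it through an intermediate problem, which we will use again
in Section~\ref{sec:lp}.

\begin{definition}\label{def:system}
  A \emph{choice system} consists of $K$ nonempty lists of vectors from
  $\Z^{Th}$, called \emph{options}, and of a set of \emph{tests}
  $(y,\theta)$, where $y\in\Z^{Th}\setminus\{0\}$ and $\theta\in\Z$. The
  coordinates are divided into $T$ \emph{blocks} of size $h$. For some
  positive integers $s$, $U$, and $w$, we require that:
  \begin{enumerate}
  \item each block of each option and of each test vector has
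    $\ell_1$-norm at most $s$, and $h\ge s^{18}$;
  \item each list has a \emph{scope}, i.e., a set of $UT/K$ blocks
    outside of which its options are zero, and each block belongs to
    the scopes of exactly $U$ lists;
  \item each test vector is nonzero in at most $w$ blocks, and
    $T\ge KUw$.
  \end{enumerate}
  A \emph{solution} picks one option from each list, so that their sum
  $z$ satisfies $\ip{y}{z}\ge\theta$ for every test $(y,\theta)$.
\end{definition}

\begin{proposition}\label{prop:election}
  Given a choice system, one can construct in polynomial time an
  election with $n=\Theta(Th)$ voters and committee size
  $k=2K+12\le n$, whose candidates are the options, the tests, and
  $K+12$ \emph{anchors}. For each admissible $f$, a committee has PD $f$
  if and only if it consists of all the anchors and a solution of the
  system.
\end{proposition}

Each test will be the only reason for one cohesive group to exist, and
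we have to prevent it from being elected. To this end, we use
overlapping groups that claim all the seats, although they contain
only $5/6$ of the voters. Such overlaps also underlie the known
elections that have no committee with perfect PD \citep{aehlss,jf}.

\begin{proof}
  Take $r$, $X$, and $Y$ from Proposition~\ref{prop:sets}, and let
  $q=3\lceil Tr/K\rceil$. For a vector $x$, we write $x_b$ for its
  $b$-th block. With each option $x$ and each test vector $y$ we
  associate the following subsets of $[T]\times[r]$, where the first
  union is over the scope of the list of $x$:
  \[
    \bar X(x)=\bigcup_b\,\{b\}\times X(x_b),\qquad
    \bar Y(y)=\bigcup_{b\in[T]}\{b\}\times Y(y_b).
  \]
  Fix a test $(y,\theta)$ and let $\bar Y=\bar Y(y)$. The size of this
  set is even and at most $wr$. It is positive, as otherwise $y$ would
  be orthogonal to all the unit coordinate vectors. If we pick options
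  $x^1,\ldots,x^K$, one from each list, and their sum is $z$, then
  \begin{equation}\label{eq:read}
    \sum_{i=1}^K|\bar X(x^i)\cap\bar Y|=\ip{y}{z}+\tfrac12U|\bar Y|,
  \end{equation}
  because each block is in $U$ scopes. The left-hand side is between
  $0$ and $U|\bar Y|$, so $|\ip{y}{z}|\le\frac12U|\bar Y|$. Hence,
  without changing the solutions, we may assume that
  $-\frac12U|\bar Y|\le\theta\le\frac12U|\bar Y|+1$. We let
  $\theta'=\theta+\frac32U|\bar Y|$ and note that
  \begin{equation}\label{eq:range}
    1\le|\bar Y|\le\theta'\le 2U|\bar Y|+1\le 3Uwr\le 3Tr/K\le q.
  \end{equation}

  We now form the election. The options of each list form a
  \emph{class}, and each anchor forms a class of its own. We arrange
  these $k$ classes into $K+6$ pairs. Each list is paired with an
  anchor, and the twelve \emph{spare} anchors are paired among
  themselves. There are four kinds of voters:
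  \begin{enumerate}
  \item Each pair of classes has $5q/3$ \emph{guards}. Of these, $2q/3$
    approve exactly the first class, $2q/3$ approve exactly the second
    one, and $q/3$ approve exactly their union.
  \item The elements of $[T]\times[r]$ are the \emph{data voters}. Those
    in $\bar X(x)$ approve option $x$. The anchor paired with a list is
    approved by all the data voters whose blocks are in the scope of
    this list.
  \item There are $q-1$ \emph{unit voters}, who approve the first spare
    anchor.
  \item There are $q+1+(Kq/3-Tr)\ge q+1$ \emph{zero voters}.
  \end{enumerate}
  In addition, each test is approved by its set $\bar Y$, by
  $q-\theta'$ unit voters, and by $\theta'-|\bar Y|$ zero voters. This
  is possible by~\eqref{eq:range}, and it gives the test exactly $q$
  supporters. There are no other approvals. The number of voters is
  \[
    n=(K+6)\cdot\tfrac{5q}{3}+\tfrac{Kq}{3}+2q=kq,
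  \]
  so $n/k=q$. Since $T\ge K$, we have $q=\Theta(Tr/K)$ and
  $n=\Theta(Th)$.

  Suppose that a committee has PD $f$, and that it contains $a$ and
  $a'$ members of the two classes of some pair. The $q$ guards who
  approve the first class are $1$-cohesive and their total
  satisfaction is $qa+qa'/3$. Thus $a+a'/3\ge1$ and, symmetrically,
  $a'+a/3\ge1$. It follows that $a+a'\ge2$, with equality only if
  $a=a'=1$. There are $k/2$ pairs, so the committee has exactly one
  member from each class and contains no tests.

  It remains to show that a committee of this form has PD $f$ if and
  only if its options form a solution. Let $z$ be their sum. Each
  guard has satisfaction at least $1$, each unit voter has exactly
  $1$, and each zero voter has $0$. Each data voter receives exactly
  $U$ from the anchors. By~\eqref{eq:read}, the $q$ supporters of a test
  $(y,\theta)$ have total satisfaction
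  \[
    \ip{y}{z}+\tfrac32U|\bar Y|+(q-\theta')=q+\ip{y}{z}-\theta.
  \]
  They form a $1$-cohesive group, which is too small to be
  $2$-cohesive and has no cohesive proper subgroups. Its requirement
  holds exactly if $\ip{y}{z}\ge\theta$.

  Every other $\ell$-cohesive group $S$ is contained in $A(c)$ for some
  option or anchor $c$, and we claim that its average satisfaction is
  at least $\ell\ge f(\ell)$. For $\ell=1$ this holds because $S$ has no
  zero voters. Let $\ell\ge2$. Spare anchors have fewer than $2q$
  supporters, so $c$ is not one of them. Thus $A(c)$ consists of $q$
  guards and at most $rUT/K\le Uq/3$ data voters. As $|S|\ge\ell q$, we
  get $U\ge3(\ell-1)\ge\ell+1$. The guards form at most a $1/\ell$
  fraction of $S$, so its average satisfaction is at least
  \[
    \frac{1+(\ell-1)U}{\ell}\ge\frac{1+(\ell-1)(\ell+1)}{\ell}=\ell.
    \qedhere
  \]
\end{proof}

To express a CSP as a choice system, we store each digit together with
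its square. Squared distance from a forbidden assignment then becomes
a linear function. This use of strict convexity is standard and goes
back at least to \citet{behrend}.

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
  We set
  \[
    d=\lceil\log_DQ\rceil,\quad s=2D^2,\quad h=s^{18},\quad
    U=h/2,\quad B=U^2D,\quad w=Dd.
  \]
  Then $U\le D^{53}$ and $BU\le D^{160}\le t$. We add dummy variables,
  whose only value is $0$, so that the number $t'\le2t$ of variables is
  divisible by $BU$. We arrange the variables into tables with $B$ rows
  and $U$ columns each, and we write each value with $d$ digits in
  base $D$.

  For each row of each table and each digit position there is one
  block, with two coordinates for each of the $U$ variables of this
  row. So $T=t'd/U$. For each column of each table there is one list,
  so $K=t'/B$. It has an option for every assignment to the $B$
  variables of this column. If a variable gets digit $a$ at some
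  position, then the option has entries $(a,a^2)$ on the corresponding
  two coordinates. All its other entries are zero. The scope of a list
  consists of the $Bd=UT/K$ blocks of its table, so each block is in
  $U$ scopes.

  Consider a forbidden assignment to a set $J$ of variables, and let
  $\alpha_{j,e}$ be the $e$-th digit that it gives to variable $j$. An
  assignment with digits $a_{j,e}$ avoids it if and only if
  $\sum_{j\in J}\sum_{e}(a_{j,e}-\alpha_{j,e})^2\ge1$, that is,
  \[
    \sum_{j\in J}\sum_{e=1}^d
      \bigl(-2\alpha_{j,e}\cdot a_{j,e}+a_{j,e}^2\bigr)
    \ \ge\ 1-\sum_{j\in J}\sum_{e=1}^d\alpha_{j,e}^2.
  \]
  This inequality is linear in the sum of the picked options and we
  take it as a test. Its vector is nonzero in at least one and at most
  $Dd=w$ blocks, and in each of them it has norm at most
  $D(2D-1)\le s$. Each block of an option has norm at most $D^2$. Also,
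  $KUw=t'UDd/B=T$.

  We have obtained a choice system whose solutions correspond to those
  of the CSP. Proposition~\ref{prop:election} turns it into an election
  with $\Theta(Th)=\Theta(td)$ voters and at most
  $M+KQ^B+K+12\le M+tQ^{D^{160}}$ candidates.
\end{proof}

\begin{corollary}\label{cor:time}
  Suppose that \updc{} or \ppdc{}, restricted to $k\le n$, can be
  solved in time $n^{o(n)}m^{O(1)}$. Then:
  \begin{enumerate}
  \item satisfiability of CNF formulas with $N$ variables and at most
    $2^{N^{1/400}}$ clauses, of any width, can be decided in time
    $2^{o(N)}$;
  \item one can decide in time $Q^{o(\log Q)}$ if a $Q$-vertex graph has
    a clique of size $\lceil3\log Q\rceil$, and the Strongish Planted
    Clique Hypothesis is false.
  \end{enumerate}
  If the running time is $2^{O(n)}m^{O(1)}$, then the first bound
  becomes $2^{O(N/\log N)}$, and cliques of each size $t\ge2$ can be
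  detected in time $Q^{O(t/\log t)}$.
\end{corollary}

\begin{proof}
  Consider a formula with $M$ clauses, where $N$ is large, and let
  $D=Q$ be the largest power of two not exceeding $N^{1/320}$. We first
  apply the width reduction of \citet{schuler}. As long as some clause
  has more than $D$ literals (we may assume that their variables are
  distinct), we branch. Either we shorten the clause to its first $D$
  literals, or we set these literals to false. Each branch makes at
  most $M$ steps of the first kind and at most $N/D$ of the second. So
  we obtain at most $(M+N+1)^{N/D}=2^{O(N^{1-1/1600})}$ formulas of width
  at most $D$, one of which is satisfiable if and only if the input
  is. We discard those that have an empty clause.

  In each remaining formula, we pack the Boolean variables into
  $t=\lceil N/\log D\rceil\ge D^{160}$ variables with $D$ values. A
  clause turns into at most $D^D$ forbidden assignments.
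  Theorem~\ref{thm:csp} gives an election with $n=O(N/\log N)$ and
  $m=2^{O(\sqrt N\log N)}$. As $n\log n=O(N)$, both bounds for
  satisfiability follow.

  A clique of size $t\le Q$ is a solution of the CSP with $t$ variables
  where, for every two variables, we forbid all the pairs of equal or
  nonadjacent vertices. For $t$ below a fixed constant we use brute
  force. Otherwise we take $D=\lfloor t^{1/320}\rfloor$ and obtain
  $n=O(t\log Q/\log t)$ and $m=Q^{O(\sqrt t)}$. This gives the last
  claim. For $t=\lceil3\log Q\rceil$ we have $n\log n=O(\log^2Q)$, which
  gives time $Q^{o(\log Q)}$. With probability $1-o(1)$ the graph
  $G(Q,1/2)$ has no clique of this size, so the algorithm detects
  planted cliques.
\end{proof}

The elections above have superpolynomially many candidates. With
polynomially many, we still gain a growing factor, and in
Section~\ref{sec:upper} we will see an algorithm for the unit PD that
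matches it.

\begin{corollary}\label{cor:poly}
  If \updc{} can be solved in time $(\log n)^{o(n)}$ on elections with
  $m\le n^4$, then 3-SAT with $N$ variables can be solved in time
  $2^{o(N)}$.
\end{corollary}

\begin{proof}
  We pack the variables as before, but now $D=Q$ is the largest power
  of two not exceeding $(\log N)^{1/320}$. For large $N$ we have $D\ge3$
  and $Q^{D^{160}}\le N$, and there are $O(N^3D^3)$ forbidden
  assignments. Hence $n=\Theta(N/\log\log N)$ and $m\le n^4$.
\end{proof}

\section{Describing the Committees with a Linear Program}
\label{sec:lp}

Let $P(E,k,f)\subseteq\R^C$ be the convex hull of the indicator vectors
of the committees with PD $f$. A linear program for this polytope lets
one optimize any additive objective over such committees, e.g., the
approval score or the cost. For this task we have a lower bound that
does not depend on any hypothesis.

\begin{theorem}\label{thm:lp}
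  For infinitely many $n$, there are an election $E$ with $n$ voters
  and $2^{o(n)}$ candidates and a committee size $k\le n$ such that,
  for each admissible $f$, the extension complexity of $P(E,k,f)$ is
  $n^{\Omega(n)}$.
\end{theorem}

We will store $\Omega(n\log n)$ bits, divided into words, and for every
two words we will elect a candidate who names both. Each word is then
named many times, and we cannot afford separate voters for each of
these copies. Instead, we add the copies up on the same coordinates
and test that their variance is zero.

\begin{proof}
  Let $D\ge2$ be a power of two, and let $s=2D^2$, $g=D^{54}$, and
  $h=110g\ge s^{18}$. A \emph{word} is a string of $T$ digits in base
  $D$, where $T$ is fixed below. We form a choice system with one block
  for each digit position. Each block has two coordinates for each pair
  $(i,\lambda)$, where $i\in[g]$ and $\lambda\in\{0,\ldots,54\}$. The
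  \emph{copy} of a word $a$ at $(i,\lambda)$ is the vector that, in each
  block $e$, has entries $(a_e,a_e^2)$ on the coordinates of
  $(i,\lambda)$, and is zero elsewhere. We have two kinds of lists:
  \begin{enumerate}
  \item For each $i\in[g]$ and $\lambda\le53$, there are $D^\lambda$
    lists, each consisting of the copies of all the words at
    $(i,\lambda)$.
  \item For each $(i,j)\in[g]^2$, there is a list with an option for
    each ordered pair $(a,b)$ of words. This option is the sum of the
    copy of $a$ at $(i,54)$ and the copy of $b$ at $(j,54)$.
  \end{enumerate}
  Picking one option from each list places $\nu_\lambda$ copies at
  $(i,\lambda)$, where $\nu_\lambda=D^\lambda$ for $\lambda\le53$ and
  $\nu_{54}=2D^{54}$. For each $i$ and each $\lambda\ge1$, we require
  that in the sum of the picked options each coordinate of
  $(i,\lambda)$ equals $\nu_\lambda/\nu_{\lambda-1}$ times the
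  corresponding coordinate of $(i,\lambda-1)$. Each such equation
  amounts to two tests, which involve one block and have norm at most
  $2D+1\le s$. Each block of an option also has norm at most $s$. There
  are $K\le2g^2$ lists. We let every scope consist of all the blocks,
  and we set $U=K$, $w=1$, and $T=K^2$. The conditions of
  Definition~\ref{def:system} hold.

  Consider a solution, and let $a$ be the word whose copy is placed at
  $(i,0)$. For each $\lambda$ and $e$, the $e$-th digits of the words
  placed at $(i,\lambda)$ have mean $a_e$ and mean square $a_e^2$, so all
  of them equal $a_e$. Conversely, if for each $i$ we use one word at
  all the pairs $(i,\lambda)$, then we pass the tests. Thus the
  solutions correspond to sequences of $g$ words, that is, to strings
  $\xi\in\{0,1\}^N$ with $N=gT\log D$.

  Let $E$ and $k$ be given by Proposition~\ref{prop:election}. Take a
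  bit of the $i$-th word and a bit of the $j$-th word, possibly with
  $i=j$. For each committee with PD $f$, the product of these bits is
  the sum of the indicators of those options from the list $(i,j)$ that
  set both bits to $1$. Hence a linear map sends $P(E,k,f)$ onto
  $\mathrm{COR}(N)$, and the extension complexity of $P(E,k,f)$ is at
  least $1.5^N$. Finally, $n=\Theta(gT)=D^{O(1)}$, so
  $N=\Omega(n\log n)$, and $m\le KD^{2T}+O(gT)=2^{o(n)}$.
\end{proof}

\section{Matching the Lower Bounds}
\label{sec:upper}

In this section we check how much room the above results leave. We
write $O^*(\cdot)$ to hide factors polynomial in the input size. For
each nonempty $S\subseteq V$, let $b_S$ be the least nonnegative
integer such that $b_S\ge f(\ell)|S|$ whenever $S$ is $\ell$-cohesive.
These numbers can be computed in time $O^*(2^n)$, and a committee has
PD $f$ exactly if its satisfaction vector belongs to
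\[
  \Pi=\{u\in\R^V : u(S)\ge b_S\text{ for all nonempty }S\subseteq V,\ \
        u_v\le k\text{ for all }v\in V\}.
\]
We assume that $b_S\le nk$ for all $S$, as otherwise $\Pi$ is empty.

\subsection{Small Committees and Unit PD}

If $k\le n^{O(1)}$, then the straightforward dynamic program matches
Corollary~\ref{cor:time} and Theorem~\ref{thm:lp}.

\begin{proposition}\label{prop:dp}
  \pdc{} can be solved in time $O^*((2k+2)^n)$, and each nonempty
  polytope $P(E,k,f)$ has extension complexity at most
  $2m(k+1)^{n+1}$.
\end{proposition}

\begin{proof}
  We consider the candidates one by one. A state records how many of
  them we have seen, how many we have selected (at most $k$), and the
  current satisfaction vector. From each state there are at most two
  arcs, for skipping and for selecting the next candidate, so there are
  at most $2m(k+1)^{n+1}$ arcs. A final state is accepting if we have
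  selected $k$ candidates and the vector is in $\Pi$, which we check in
  time $O^*(2^n)$. The committees with PD $f$ are the paths from the
  initial state to the accepting ones, and this gives the algorithm.
  The convex hull of these paths is described by flow conservation
  and one nonnegativity constraint per arc (cf.\ \citealp{mrc}), and it
  maps linearly onto $P(E,k,f)$.
\end{proof}

For the unit PD we need no assumption on $k$, and we match
Corollary~\ref{cor:poly} too.

\begin{proposition}\label{prop:unit}
  \updc{} can be solved in time $O^*((2+\log m)^n)$, and hence in time
  $O^*(n!)$.
\end{proposition}

\begin{proof}
  Let $q=\lceil n/k\rceil$. If $q>1+\log m$, then $m^k<2^n$ and we try
  all the committees. Otherwise, we use an observation of \citet{jf}: A
  committee has unit PD if and only if, for each candidate with at
  least $q$ supporters, the $q$ least satisfied ones have total
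  satisfaction at least $q$. This condition is not affected by capping
  all the satisfactions at $q$. So we run the above dynamic program
  with $(q+1)^n\le(2+\log m)^n$ capped vectors. The second bound follows
  from $x^n\le n!\,e^x$.
\end{proof}

\subsection{Large Committees}

If $k$ is superpolynomial in $n$, then there are too many satisfaction
vectors to list. Still, the exponentially many constraints that come
from the cohesive groups cost only a factor of $n^{O(n)}k$. By a
\emph{cell} we mean a subset of $\R^V$ given by $n$ conditions of the
form $\alpha\le u(S)\le\beta$. We prove the next lemma in
Appendix~\ref{app:cells}.

\begin{lemma}\label{lem:cells}
  In time $O^*(n^{O(n)})$ one can compute at most $n^{O(n)}k$ cells whose
  union has the same integer points as $\Pi$.
\end{lemma}

\begin{theorem}\label{thm:general}
  In time $O^*(n^{O(n)})$, an instance of \pdc{} can be reduced to
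  deciding if one of at most $n^{O(n)}k$ ILPs is feasible, where each
  ILP has $2n+1$ equations, coefficients from $\{-1,0,1\}$, and lower and
  upper bounds on the variables. Consequently, \pdc{} can be solved in
  time $O^*(2^{O(n^2)})$.
\end{theorem}

\begin{proof}
  We form one ILP for each cell from Lemma~\ref{lem:cells}. As in the
  program of \citet{jf}, for each set of voters that occurs as $A(c)$
  we have a variable that counts the selected candidates with exactly
  these supporters, bounded by the number of such candidates. One
  equation fixes the committee size, and $n$ equations define variables
  $u_v\in[0,k]$. Further $n$ equations define variables equal to the
  sums $u(S)$ from the cell, and we bound these variables as the cell
  prescribes. Some ILP is feasible exactly if some committee has its
  satisfaction vector in $\Pi$.

  \citet[Theorem~6]{rw} solve an ILP with $\rho$ equations, $\nu$
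  variables with ranges of length at most $R$, and coefficients of
  absolute value at most $\Delta$ in time
  $\nu^{\rho+1}\cdot O(\rho\Delta)^\rho\cdot\log R$. We have $\rho=2n+1$,
  $\nu\le2^n+2n$, $\Delta=1$, and we can take $R=2nk$.
\end{proof}

ILPs of this kind are under active study (see, e.g., \citealp{cmz}),
and any progress on their dependence on the number of equations
carries over to \pdc, down to $n^{O(n)}$.

\section{Conclusions and Future Work}

For committees of size at most polynomial in $n$, the dependence of
\pdc{} on the number of voters can be lowered to $n^{O(n)}$. It cannot
be lowered to $n^{o(n)}$ unless both CNF satisfiability and the clique
problem have the algorithms described in Corollary~\ref{cor:time}. For
linear programs that describe the committees, the same barrier holds
unconditionally. For larger committees, our bounds for the perfect and
for general PD leave a gap between $n^{\Omega(n)}$ and $2^{O(n^2)}$. It
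would also be interesting to know if a $2^{O(n)}m^{O(1)}$ algorithm can
be excluded assuming only $\mathrm{FPT}\ne\mathrm{W}[1]$, and if such an
algorithm exists when the averages may fall short by a small constant
factor.

\appendix

\section{Proof of Lemma~\ref{lem:cells}}
\label{app:cells}

We combine three known ideas: the volume argument that bounds the
number of facets of a $0/1$ polytope (see \citealp{ziegler}), coverings
by boxes that shrink geometrically toward the boundary \citep{ehn},
and the barycentric spanners of \citet{ak}.

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
  We assume that $n\ge2$ and that $\Pi$ is nonempty, which we check by
  linear programming. Write the inequalities of $\Pi$ as
  $\ip{a_i}{u}\ge b_i$, for $i=1,\ldots,2^n-1+n$. Up to sign, each $a_i$
  is the indicator vector of a set of voters, and each $b_i$ is an
  integer with $|b_i|\le nk$. Let $\eta=1/(8\,n!)$ and
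  \[
    \sigma_i(u)=\ip{a_i}{u}-b_i+\tfrac12+\eta^i,\qquad
    \Pi'=\{u:\sigma_i(u)\ge0\text{ for all }i\}.
  \]
  The polytope $\Pi'$ has the same integer points as $\Pi$. On $\Pi$ we
  have $\sigma_i\ge1/2$, so $\Pi'$ is full-dimensional. As
  $\Pi'\subseteq[-1,k+1]^n$, on $\Pi'$ we have $\sigma_i\le H$, where
  $H=4nk$.

  We first triangulate $\Pi'$. No $n+1$ of the functions $\sigma_i$ have
  a common zero. Otherwise, by Cramer's rule, their vectors would
  satisfy $\sum_ic_ia_i=0$ for integers $c_i$ with $|c_i|\le n!$, not all
  zero. Then $\sum_ic_i\eta^i$ would be a multiple of $1/2$. Yet this sum
  has absolute value at most $1/4$, and it is nonzero because its first
  nonzero term outweighs the rest. So exactly $n$ inequalities are tight
  at each vertex of $\Pi'$. Their vectors $a_i$, together with the
  origin, span a simplex of volume at least $1/n!$ inside $[-1,1]^n$.
  These simplices have disjoint interiors, as they lie in the inner
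  normal cones of different vertices. Hence $\Pi'$ is a simple polytope
  with at most $2^nn!$ vertices, and we can list them by walking along
  its edges. Each vertex belongs to $n!$ maximal chains of faces, so the
  barycentric subdivision of $\Pi'$ has at most $2^n(n!)^2$ simplices. We
  compute it in time $O^*(n^{O(n)})$; this bound also covers the lengths
  of the numbers involved.

  Next we choose the centers of the cells. Let $\varepsilon=1/(4n)$ and
  $\tau=\varepsilon/(2(n+1)H)$. Let $\Gamma$ consist of the numbers
  $1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\ldots$, up to the first
  one that is at most $\tau$. For each simplex of the subdivision, with
  vertices $p_0,\ldots,p_n$, and each $\gamma\in\Gamma^{n+1}$, we form the
  point $z=\sum_j\gamma_jp_j/\sum_j\gamma_j$. We keep it as a
  \emph{center} if $\sigma_i(z)\ge1/3$ for all $i$. Since
  $|\Gamma|=O(n\ln(2nk))$ and $(\ln(2nk))^{n+1}\le(n+1)!\cdot2nk$, there
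  are at most $n^{O(n)}k$ centers.

  We claim that for each $u\in\Pi$ there is a center $z$ such that
  \begin{equation}\label{eq:close}
    |\ip{a_i}{u-z}|\le2\varepsilon\,\sigma_i(z)\qquad\text{for all }i.
  \end{equation}
  Write $u=\sum_j\mu_jp_j$ as a convex combination of the vertices of a
  simplex, and round each $\mu_j$ up to the nearest $\gamma_j\in\Gamma$.
  Then $\mu_j\le\gamma_j\le(1+\varepsilon)\mu_j+\tau$. Using
  $0\le\sigma_i(p_j)\le H$ and $\sigma_i(u)\ge1/2$, we get
  \[
    1\le\sum_j\gamma_j\le1+2\varepsilon,\qquad
    \sigma_i(u)\le\sum_j\gamma_j\sigma_i(p_j)\le(1+2\varepsilon)\sigma_i(u).
  \]
  For the resulting point $z$, the ratio $\sigma_i(u)/\sigma_i(z)$ is thus
  between $1/(1+2\varepsilon)$ and $1+2\varepsilon$. So $z$ is a center
  and~\eqref{eq:close} holds.

  Finally, we build a cell around each center $z$. Let
  $a_i'=a_i/\sigma_i(z)$. We find $n$ indices, forming a set $I$, such
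  that every $a_i'$ is a linear combination of the vectors $a_j'$,
  $j\in I$, with coefficients in $[-2,2]$. To do so, we start from any
  basis and, while some coefficient is out of this range, we exchange
  the corresponding vectors. Each exchange more than doubles the
  absolute value of the determinant, which stays between $H^{-n}$ and
  $3^nn!$, so there are $O(n\log H)$ exchanges. The cell of $z$ is
  \[
    \{u:|\ip{a_j}{u-z}|\le2\varepsilon\,\sigma_j(z)\text{ for all }j\in I\}.
  \]
  By~\eqref{eq:close}, the cells cover $\Pi$. On the other hand, if $u$
  is in the cell of $z$, then for every $i$ we have
  $|\ip{a_i'}{u-z}|\le n\cdot2\cdot2\varepsilon=1$, and so
  $\sigma_i(u)\ge0$. Each cell is therefore contained in $\Pi'$, whose
  integer points belong to $\Pi$.
\end{proof}

\end{document}
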